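# KL Estimation with Discrete Diffusion: Upper and Lower Bounds under Relative Score Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete diffusion models can estimate the Kullback-Leibler (KL) divergence between two distributions on sequences of $D$ tokens. For their estimator INFO-SEDD, Foresti, Franzese and Michiardi (2026) bound the error by a product of the score error, $D$, the vocabulary size, the total noise and a ratio of score bounds, plus a truncation term. We assume only that the learned scores are uniformly within a factor $e^{\pm\delta}$ of the true ones. For $\delta\le1$ and a divergence of at most $K\le D$, we show that the estimation error of INFO-SEDD is $O(\delta\sqrt{DK}+D\delta^2)$, and that this is tight. We then introduce STRAT-SEDD, which uses $n\le e^D$ held-out samples from each distribution and knows neither $\delta$ nor $K$. Up to sampling terms, its error is at most a constant times

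$$
D\delta^2+\frac{\delta\sqrt D\,K}{\sqrt{K+\min\{\log n,\;1/(D\delta^2)\}}}.
$$

If $D\ge72\log(4n)$ and the vocabulary size is at least 4 and at least a fixed power of $n$, no estimator improves on this rate, capped at $K$, by more than a constant factor. For smaller vocabularies of size at least 4, the remaining gap is a factor $O(\log n)$.

## 1 Introduction

The KL divergence underlies entropy, mutual information (MI) and many ways of comparing data sources. It is hard to estimate for text or DNA. Without side information, the number of samples must be nearly proportional to the number of possible sequences (Han et al., 2016; Bu et al., 2016). Variational estimators use a learned critic instead (Nguyen et al., 2010; Poole et al., 2019), but they become unreliable once the divergence exceeds the logarithm of the sample size (McAllester and Stratos, 2020; Song and Ermon, 2020).

Generative estimators read the divergence from a trained model. Examples are MINDE for continuous data (Franzese et al., 2024), and INFO-SEDD (Foresti et al., 2026) and discrete bridges (Zabarianska et al., 2026) for sequences. Several exact identities now connect discrete diffusion losses to information (Jeon et al., 2025; Aharoni and Pfister, 2026). Less is known about the effect of imperfect scores on a divergence estimate. The best guarantee we know is Equation 7 of Foresti et al. (2026). For vocabulary size $N$, scores in $[C_1,C_2]$ and uniform additive score errors $\epsilon_p,\epsilon_q$, it bounds the error by

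$$
\bar\sigma(T)\,DN\Big(1+\frac{C_2}{C_1}\Big)(\epsilon_p+\epsilon_q)+\big(1-p_T(\emptyset^D)\big)\,DC_2\log N. \tag{1}
$$

Here $\bar\sigma(T)$ is the total noise and $p_T(\emptyset^D)$ is the probability that all tokens are masked at the final time. The first term diverges when $\bar\sigma(T)$ is increased to remove the second.

This paper asks how accurately the divergence can be recovered from scores with a given uniform relative error. Theorem 1 replaces (1) by a tight bound for the same estimator, in which the factors $\bar\sigma(T)$, $N$ and $C_2/C_1$ do not appear. Theorem 2 gives a better rate for a new estimator that also uses held-out samples from both distributions. Theorem 3 is a lower bound for all estimators when $D\ge72\log(4n)$. Apart from sampling terms, it matches Theorem 2 within a factor $O(1+\log n/\log N)$ for every $N\ge4$.

The new estimator combines known ideas. Its correction term is that of Nguyen et al. (2010), evaluated at a separately learned ratio as in Poole et al. (2019). Song and Ermon (2020) clip individual weights, whereas we clip the total weight of a stratum. Calibrating a likelihood ratio by histograms appears in Cranmer et al. (2015), and Federici et al. (2023) study other generative-variational hybrids. Our minimax formulation follows Balakrishnan et al. (2023), who treat pilot estimates as black boxes and obtain purely second-order bias for the functionals they consider. In our problem a first-order term survives, and we determine its size. The threshold $\log n$ in that term is familiar from importance sampling (Chatterjee and Diaconis, 2018).

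## 2 Methodology

Section 2.1 recalls absorbing diffusion and states our assumption. Section 2.2 gives the improved bound for INFO-SEDD. The theorems are proved in the appendices.

### 2.1 Preliminaries

Let $p,q$ be distributions on $\chi^D$, where $|\chi|=N$. Write $\ell=\log(p/q)$ and $\mathrm{KL}=\mathbb E_p\ell$, and assume $\mathrm{KL}<\infty$.

The absorbing process replaces each token by the mask $\emptyset$ at rate $\sigma(t)>0$ (Lou et al., 2024). At time $t$, tokens are visible independently with probability $\alpha_t=e^{-\bar\sigma(t)}$, where $\bar\sigma(t)=\int_0^t\sigma$. Let $p_t,q_t$ be the resulting laws. Suppose that $p_t(x)>0$ and that $x$ has visible positions $S$. The score for filling position $i\notin S$ with the symbol $a$ is (Ou et al., 2025)

$$
s^p(x,t)_{i,a}=\frac{\alpha_t}{1-\alpha_t}\;p(X_i=a\mid X_S=x_S). \tag{2}
$$

The score $s^q$ is defined in the same way. The learned scores $\hat s^p,\hat s^q$ are treated as fixed functions. They need not be normalized or be the scores of any distribution.

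**Assumption R.** For $t\in(0,T]$, wherever the true scores are defined,

$$
e^{-\delta_p}s^p\le\hat s^p\le e^{\delta_p}s^p,\qquad e^{-\delta_q}s^q\le\hat s^q\le e^{\delta_q}s^q .
$$

At any time at which the hypotheses of (1) hold, these inequalities hold with $\delta_p=\epsilon_p/C_1$ and $\delta_q=\epsilon_q/C_1$. Those hypotheses cannot hold on all of $(0,T]$, because (2) is unbounded as $t\to0$. Assumption R has no such obstruction.

### 2.2 KL divergences via masked scores

Let $\mu$ give weight $\sigma(t)p_t(x)\,dt$ to each tuple $(t,x,i,a)$ with $t\le T$ and $i$ masked in $x$. Let $\varphi(s,r)=s\log(s/r)-s+r$, with $\varphi(0,r)=r$. The mean of the INFO-SEDD estimator, which is the quantity analyzed in (1), is

$$
\mathcal E=\int\varphi(\hat s^p,\hat s^q)\,d\mu .
$$

**Theorem 1.** *Under Assumption R, with $\delta=\delta_p+\delta_q$,*

$$
|\mathcal E-\mathrm{KL}|\le
\underbrace{e^{\delta_p}\Big[\delta\sqrt{2D\,\mathrm{KL}}+D(e^{\delta}-1-\delta)\Big]+(e^{\delta_p}-1)\mathrm{KL}}_{\text{estimation error}}
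+\underbrace{\big(1-p_T(\emptyset^D)\big)\mathrm{KL}}_{\text{truncation bias}} .
$$

The estimation term does not depend on $T$, so the trade-off in (1) disappears. Section 4 shows that each term is attained, including its leading constant. Appendix A.2 treats the additive hypotheses of (1) directly, and obtains bounds that never exceed the corresponding terms of (1).

## 3 Our approach: STRAT-SEDD

The leading term of Theorem 1 is first order in the score error. Held-out samples can correct it, but samples from $q$ help only where $p/q$ is not too large. We therefore split the sequences according to their estimated likelihood ratio and correct each part separately.

Take independent samples $X^1,\dots,X^n\sim p$ and $Y^1,\dots,Y^n\sim q$, with $n\ge2$. Fix $\gamma\in(0,1)$ and put $\Lambda=\max\{4,\lceil\gamma\log n\rceil\}$.

1. **Likelihoods.** Fix a time $t_0\in(0,T]$. Let $\hat p(\cdot\mid x_{<i})$ be the learned score at position $i$ and time $t_0$, with only $x_{<i}$ visible, normalized to sum to one. Put $\hat p(x)=\prod_i\hat p(x_i\mid x_{<i})$, which is zero as soon as one factor is zero. Define $\hat q$ likewise, and let $\hat\ell=\log(\hat p/\hat q)$. Generate $\tilde X^1,\dots,\tilde X^n\sim\hat p$.

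2. **Strata.** Let $A_1=\{\hat\ell\le1\}$, $A_j=\{j-1<\hat\ell\le j\}$ for $2\le j\le\Lambda$, and $A_\infty=\{\hat\ell>\Lambda\}$. Let $\hat w_j$ be the fraction of the $X^i$ in $A_j$.

3. **Correction.** For $j\le\Lambda$, let $\hat m_j=\frac1n\sum_i e^{\hat\ell(Y^i)}\mathbf 1\{Y^i\in A_j\}$. Let $\hat m_\infty$ be the fraction of the generated sequences $\tilde X^i$ in $A_\infty$. Return

$$
\hat I=\frac1n\sum_{i=1}^n\hat\ell(X^i)+1-\sum_{j\in\{1,\dots,\Lambda,\infty\}}\min\{\hat m_j,\,2\hat w_j\}. \tag{3}
$$

This takes $O(nD)$ network evaluations. In the finite strata, the correction cancels the first-order error of both networks. In the top stratum, the generated sequences cancel that of $\hat s^p$.

**Theoretical properties.** Put $\eta_p=\delta_p\sqrt D$, $\eta_q=\delta_q\sqrt D$ and $\Psi(u)=\min\{u,\sqrt u\}$. The rate has two parts:

$$
R_1(\kappa)=\frac{\eta_q\,\kappa}{\sqrt{\kappa+\log n}},\qquad
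R_2(\kappa)=\eta_p^2+\eta_q^2+\Psi(\eta_q^2\kappa).
$$

**Theorem 2.** *Suppose that Assumption R holds, at least at time $t_0$. Let $\kappa=\min\{\mathrm{KL},D\}$ and $\tau=\mathbb E_p\big[\sqrt{\min\{\ell_+,D\}}\;\mathbf 1\{\ell>\Lambda/2\}\big]$. There is a constant $C_\gamma$, depending only on $\gamma$, such that*

$$
\mathbb E|\hat I-\mathrm{KL}|\le C_\gamma\Big[\underbrace{R_2(\kappa)+\eta_q\tau}_{\text{estimation error}}
+\underbrace{\sqrt{\mathrm{Var}_p(\ell)/n}+n^{-(1-\gamma)/2}}_{\text{sampling error}}\Big].
$$

*If $n\le e^D$, then $\eta_q\tau\le4\gamma^{-1/2}R_1(\kappa)$. If $p\le n^{\gamma/2}q$ everywhere, then $\tau=0$.*

There is no truncation bias, and no factor is exponential in the divergence.

**Optimality.** Consider all tuples $(p,q,\hat s^p,\hat s^q)$ that satisfy Assumption R, $\mathrm{KL}\le K$ and $\mathrm{Var}_p(\ell)\le V$. Let $\mathfrak M$ be the minimax value of $\mathbb E|\hat I-\mathrm{KL}|$ over this class. The estimator may be any randomized function of the $2n$ samples and the complete tables of learned scores. It may also know the parameters of the class.

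**Theorem 3.** *Let $n\ge2$, $D\ge72\log(4n)$, $K>0$, $V\ge4D^2$ and $\delta_p,\delta_q\in[0,1]$. Put $\kappa=\min\{K,D\}$ and $k=1+\log n/\log N$. For a universal constant $c>0$:*

*(a) if $N\ge2$, then $\mathfrak M\ge c\min\{K,R_1(\kappa)\}$;*

*(b) if $N\ge4$, then $\mathfrak M\ge c\min\{K,\;R_1(\kappa)+R_2(\kappa)/k\}$.*

The functions $R_1,R_2$ are nondecreasing, and the constant estimator $0$ has error at most $K$. Also, $\Psi(\eta_q^2\kappa)$ is within a factor $\sqrt2$ of $\eta_q\kappa/\sqrt{\kappa+\eta_q^{-2}}$. The two theorems therefore combine as follows.

**Corollary 4.** *In the setting of Theorem 3(b), suppose that $\sqrt{V/n}+n^{-(1-\gamma)/2}=O(R_1(\kappa)+R_2(\kappa))$ for a fixed $\gamma$. If $N$ is at least a fixed positive power of $n$, then*

$$
\mathfrak M\asymp\min\Bigg\{K,\;\;D(\delta_p^2+\delta_q^2)+\frac{\delta_q\sqrt D\;\kappa}{\sqrt{\kappa+\min\{\log n,\,1/(D\delta_q^2)\}}}\Bigg\}. \tag{4}
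$$

*For any $N\ge4$, the same formula holds within a factor $O(\log n)$.*

The sampling condition holds, for instance, when $\gamma=1/2$, $V=4D^2$, $\max\{\delta_p,\delta_q\}\ge1/D$ and $n\ge D^4$.

**Estimating entropy and MI.** Taking $q$ uniform and $\delta_q=0$ gives an entropy estimator with error $O(D\delta_p^2)$ plus sampling terms. Held-out cross-entropy has this bias too. Theorems 1 and 2 also apply to MI, where $q$ is the product of the marginals of $p$. Theorem 3 concerns general pairs $(p,q)$, as (1) does, and we do not claim it for MI. In that special case, a difference of cross-entropies (McAllester and Stratos, 2020) can exploit the shared marginals.

## 4 Examples

We run no numerical experiments, and instead compare the estimators on instances that can be solved by hand. Write $\pi_\beta$ for the law of independent signs with mean $\beta$. In dimension $D$,

$$
D\beta^2/2\le\mathrm{KL}[\pi_\beta\|\pi_0]\le D\beta^2 . \tag{5}
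$$

**Tightness of Theorem 1.** Take $p=\pi_\beta$ with $\beta>0$, and $q=\pi_0$. For the symbol $a=\pm1$, set $\hat s^p=e^{a\delta_p}s^p$ and $\hat s^q=e^{-a\delta_q}s^q$. In the limit $\alpha_T\to0$, identity (7) of Appendix A gives

$$
\mathcal E-\mathrm{KL}=\big(\delta\sqrt{2D\,\mathrm{KL}}+D\delta^2/2\big)\big(1+O(\beta+\delta)\big)
$$

for small $\beta$ and $\delta$, uniformly in $D$. In the same limit, for any $p,q$, the choice $\hat s^p=e^{\delta_p}s^p$, $\hat s^q=s^q$ gives $\mathcal E\ge e^{\delta_p}\mathrm{KL}$. Finally, if $p,q$ are supported on constant sequences and the scores are exact, the error equals the truncation term.

**Need for the correction.** Keep $p=\hat p=\pi_\beta$ and $q=\pi_0$, and let $\hat q=\pi_{-\delta_q/2}$ with $\delta_q\le1$. The plain average of $\hat\ell(X^i)$ has bias

$$
D\big[\beta\operatorname{artanh}(\delta_q/2)-\tfrac12\log(1-\delta_q^2/4)\big]\ge\tfrac12\eta_q\sqrt{\mathrm{KL}} .
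$$

A difference of held-out log-losses therefore does not attain (4).

**Size of the gain.** Let $\eta_p=\eta_q\le1$ and $1\le K\le D$. INFO-SEDD has worst-case estimation error of order $\eta_q\sqrt K$. Under the conditions of (4), this is optimal when $K\ge\min\{\log n,\eta_q^{-2}\}$. Below that threshold, STRAT-SEDD is better by a factor of order $\sqrt{\min\{\log n,\eta_q^{-2}\}/K}$. For pairs with $\tau=0$ and $\mathrm{KL}\asymp1$, the bound falls from $\eta_q$ to $\eta_q^2$.

## 5 Conclusion

Under uniform relative score errors and a bounded divergence, the accuracy of KL estimation is governed by $\delta\sqrt D$. We obtained a tight bound for INFO-SEDD and a stratified estimator that attains the minimax rate under the conditions of Corollary 4. Three questions remain open here. We do not know whether the factor $k$ can be removed from Theorem 3(b) for small vocabularies. We do not claim that the sampling terms are optimal. And, like (1), our results require uniform accuracy, which a small average training loss does not imply.

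## Appendix A. Proofs for INFO-SEDD

### A.1 Proof of Theorem 1

Let $\mathcal E_0=\int\varphi(s^p,s^q)\,d\mu$. Foresti et al. obtain the identity

$$
\mathcal E_0=\mathrm{KL}-\mathrm{KL}[p_T\|q_T] \tag{6}
$$

from Dynkin's formula. We verify it in a way that allows zero probabilities.

Let $\mathrm{KL}_S$ be the divergence between the marginals of $p$ and $q$ on $S$. Let $\Phi(\alpha)=\mathbb E\,\mathrm{KL}_S$, where $S$ contains each position independently with probability $\alpha$. Then $\mathrm{KL}[p_t\|q_t]=\Phi(\alpha_t)$, and differentiating this polynomial gives

$$
\Phi'(\alpha)=\frac1{1-\alpha}\,\mathbb E\sum_{i\notin S}\big(\mathrm{KL}_{S\cup\{i\}}-\mathrm{KL}_S\big).
$$

By the chain rule, each difference is the mean divergence between the two conditional laws of $X_i$ given $X_S$. By (2), the time density of $\mathcal E_0$ is thus $\sigma(t)\alpha_t\Phi'(\alpha_t)=-\frac{d}{dt}\Phi(\alpha_t)$. This proves (6).

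We have $\mathrm{KL}_S\le\mathrm{KL}$, and $\mathrm{KL}_S=0$ for empty $S$. Hence

$$
0\le\mathrm{KL}[p_T\|q_T]\le\big(1-p_T(\emptyset^D)\big)\mathrm{KL}.
$$

For the estimation error, (2) shows that both true scores have $\mu$-integral $\int_0^T D\sigma(t)\alpha_t\,dt=D(1-\alpha_T)\le D$. Pinsker's inequality for two measures of equal mass gives

$$
\int|s^p-s^q|\,d\mu\le\sqrt{2D\mathcal E_0}\le\sqrt{2D\,\mathrm{KL}}.
$$

Write $\hat s^p=e^{\xi}s^p$ and $\hat s^q=e^{\zeta}s^q$, with $|\xi|\le\delta_p$ and $|\zeta|\le\delta_q$, and put $\theta=\xi-\zeta$. Expanding the definition of $\varphi$,

$$
\varphi(e^\xi s,e^\zeta r)=e^\xi\big[\varphi(s,r)+\theta(s-r)+r(e^{-\theta}-1+\theta)\big]. \tag{7}
$$

Since $\varphi\ge0$ and $|\theta|\le\delta$,

$$
|\varphi(\hat s^p,\hat s^q)-\varphi(s^p,s^q)|\le(e^{\delta_p}-1)\varphi(s^p,s^q)+e^{\delta_p}\big[\delta|s^p-s^q|+s^q(e^\delta-1-\delta)\big].
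$$

Integrating against $\mu$ completes the proof. ∎

### A.2 Comparison under the additive hypotheses

Restrict $\mu$ to any time window on which all four scores lie in $[C_1,C_2]$ and have additive errors at most $\epsilon_p,\epsilon_q$. Put $\epsilon=(\epsilon_p+\epsilon_q)/C_1$.

On $[C_1,C_2]^2$, the derivatives $\partial_s\varphi=\log(s/r)$ and $\partial_r\varphi=1-s/r$ are at most $|s-r|/C_1$ in absolute value. At fraction $u$ of the segment from the true scores to the learned ones,

$$
|s-r|\le\min\{C_2-C_1,\;|s^p-s^q|+u\epsilon s^p\}.
$$

The mass of $\mu$ is at most $\bar\sigma(T)DN$. The estimation error on the window is therefore at most

$$
\epsilon\,\min\big\{\bar\sigma(T)DN(C_2-C_1),\;\sqrt{2D\,\mathrm{KL}}+D\epsilon/2\big\},
$$

which is at most the first term of (1).

Foresti et al. also bound the ratio of $q$ at any two Hamming neighbors by $C_2$, which forces $C_2\ge1$. Every single-token conditional probability of $q$ is then at least $1/(1+(N-1)C_2)\ge N^{-C_2}$. Hence $\mathrm{KL}\le DC_2\log N$, and our truncation term is at most the second term of (1).

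## Appendix B. Theoretical properties of STRAT-SEDD

### B.1 Setting

In this appendix, $\lesssim$ hides constants that depend only on $\gamma$. Assumption R implies that $\hat p$ has the same support as $p$, and $\hat q$ the same support as $q$. Define

$$
f=\log\frac p{\hat p},\qquad g=\log\frac q{\hat q},\qquad h=\hat\ell-\ell=g-f .
$$

All three are finite on the support of $p$. Also put

$$
\lambda=\min\{\ell_+,D\},\qquad\hat\lambda=\min\{\hat\ell_+,D\},\qquad\eta=\eta_p+\eta_q,\qquad\omega=\eta^4+\eta^2+\eta_q^2\kappa .
$$

Then $|\lambda-\hat\lambda|\le|h|$. Since $\ell_-\le e^{-\ell}$ and $\mathbb E_pe^{-\ell}\le1$, we have $\mathbb E_p\lambda\le\kappa+1$.

The function $\Psi$ is increasing and concave with $\Psi(0)=0$. It is therefore subadditive, and $\Psi(Cu)\le C\Psi(u)$ for $C\ge1$. We will use

$$
\Psi(\omega)\lesssim R_2(\kappa),\qquad\sqrt{\omega/n}\le\Psi(\omega)+1/n. \tag{8}
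$$

The second inequality follows by treating $\omega\ge1$ and $\omega<1$ separately.

### B.2 Two lemmas

The first lemma says that the error in the log-likelihood ratio grows like the square root of the log-likelihood ratio itself. It is a pointwise form of the change of measure behind transport-entropy inequalities (Bobkov and Götze, 1999).

**Lemma 5.** *There is a function $Z\ge0$ on the support of $p$, with $\mathbb E_pe^Z\le3$, such that*

$$
|f|\le\tfrac12\eta_p^2+2\eta_p\sqrt Z,\qquad|g|\le\tfrac12\eta_q^2+2\eta_q\sqrt{\min\{Z+\ell_+,D\}}, \tag{9}
$$

$$
|h|\le\tfrac12\eta^2+2\eta\sqrt Z+2\eta_q\sqrt\lambda, \tag{10}
$$

$$
|h|\le5\eta^2+4\eta\sqrt Z+4\eta_q\sqrt{\hat\lambda}. \tag{11}
$$

*Moreover, $\mathbb E_pg^2+\mathbb E_ph^2\lesssim\omega$.*

*Proof.* Let $X\sim p$. Let $\xi_i\in[-\delta_p,\delta_p]$ be the log-ratio of the learned score to the true score of $X_i$ given $X_{<i}$. Then $f=\sum_if_i$, where

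$$
f_i=-\xi_i+\log\mathbb E[e^{\xi_i}\mid X_{<i}].
$$

By Jensen's inequality and Hoeffding's lemma, $0\le\mathbb E[f_i\mid X_{<i}]\le\delta_p^2/2$. The martingale sum $M=\sum_i(f_i-\mathbb E[f_i\mid X_{<i}])$ thus satisfies $|f-M|\le\eta_p^2/2$. Hoeffding's lemma also gives $\mathbb E_pe^{uM}\le e^{u^2\eta_p^2/2}$ for all real $u$.

Put $Z_f=M^2/(4\eta_p^2)$, or $Z_f=0$ if $\eta_p=0$. In the first case, with an independent standard Gaussian $G$,

$$
\mathbb E_pe^{Z_f}=\mathbb E\,e^{GM/(\sqrt2\eta_p)}\le\mathbb E\,e^{G^2/4}=\sqrt2 .
$$

The same argument under $q$ gives $Z_g\ge0$ with $\mathbb E_qe^{Z_g}\le\sqrt2$ and $|g|\le\eta_q^2/2+2\eta_q\sqrt{Z_g}$.

Set $Z=\max\{Z_f,Z_g-\ell\}$. Since $\mathbb E_pe^{Z_g-\ell}\le\mathbb E_qe^{Z_g}$, we get $\mathbb E_pe^Z\le2\sqrt2<3$. Each summand of $g$ is at most $2\delta_q$ in absolute value, so also $|g|\le2\eta_q\sqrt D$. This proves (9), and (10) follows.

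To get (11), insert $\sqrt\lambda\le\sqrt{\hat\lambda}+\sqrt{|h|}$ into (10) and use

$$
2\eta_q\sqrt{|h|}\le|h|/2+2\eta^2. \tag{12}
$$

The moment bounds follow from (9), (10), $\mathbb E_pZ\le\log3$ and $\mathbb E_p\lambda\le\kappa+1$. ∎

The second lemma shows that the clipped correction squares a small error and enlarges a large one by at most a constant factor.

**Lemma 6.** *Let $Z\ge0$ and $|U|\le a+b\sqrt Z$ with $a,b\ge0$. Put $L=\log\mathbb Ee^Z$ and $\rho^2=a^2+b^2(1+L)$. Then*

$$
\big|\mathbb EU+1-\min\{\mathbb Ee^U,2\}\big|\le15\,\Psi(\rho^2).
$$

*Proof.* We may assume $\rho>0$. By Cauchy-Schwarz,

$$
|U|/\rho\le\sqrt{1+Z/(1+L)}\le1+Z/(1+L).
$$

Jensen's inequality then gives $\mathbb Ee^{|U|/\rho}\le e^2$, and hence $\mathbb E|U|\le2\rho$.

If $\rho\ge1/3$, the quantity to be bounded is at most $2\rho+1\le5\rho\le15\Psi(\rho^2)$.

If $\rho<1/3$, then $\mathbb Ee^U\le e^{2\rho}<2$, so the quantity equals $\mathbb E[e^U-1-U]$. Comparing power series bounds this by $\rho^2\,\mathbb Ee^{|U|/\rho}\le e^2\rho^2$. ∎

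### B.3 Bias analysis

Let $w_j=p(A_j)$ and $m_j=\mathbb E\hat m_j$. Define $U_j=h$ for $j\le\Lambda$, and $U_\infty=-f$. A change of measure gives $m_j=\mathbb E_p[e^{U_j}\mathbf 1_{A_j}]$ for every $j$. Strata with $w_j=0$ contribute nothing and are discarded.

Let $I^\circ$ be (3) with each sample average replaced by its mean. Write $\mathbb E_j$ for expectation under $p(\cdot\mid A_j)$. Since $\sum_jw_j=1$,

$$
I^\circ-\mathrm{KL}=\sum_jw_j\Big(\mathbb E_jU_j+1-\min\{\mathbb E_je^{U_j},2\}\Big)+\mathbb E_p[g\mathbf 1_{A_\infty}]. \tag{13}
$$

**The sum over strata.** Apply Lemma 6 under $\mathbb E_j$, with $b=4\eta$ and $L_j=\log\mathbb E_je^Z$. By (11) we may take $a=5\eta^2+4\eta_q\sqrt{\min\{j,D\}}$ for $j\le\Lambda$. By (9) we may take $a=\eta^2$ for $j=\infty$. Call the resulting parameters $\rho_j$.

Jensen's inequality gives $\sum_jw_jL_j\le\log3$. For $j\le\Lambda$ we have $\min\{j,D\}\le1+\hat\lambda$ on $A_j$, so

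$$
\sum_{j\le\Lambda}w_j\min\{j,D\}\le2+\kappa+\mathbb E_p|h| .
$$

Also $\eta_q^2\,\mathbb E_p|h|\le\eta^4+\mathbb E_ph^2\lesssim\omega$. Thus $\sum_jw_j\rho_j^2\lesssim\omega$. By concavity of $\Psi$, the sum in (13) is $\lesssim\Psi(\omega)$ in absolute value.

**The last term.** We cover $A_\infty$ by three events.

(i) On $A_\infty\cap\{\ell\le\Lambda/2\}$ we have $h>\Lambda/2\ge\max\{2,\lambda\}$. By (10) and (12), $|h|\le5\eta^2+4\eta\sqrt Z$ there. Put $W=6\eta^2+6\eta\sqrt Z$. On this event $W\ge1$, so

$$
|g|\le|h|+|f|\le W=\Psi(W^2).
$$

The contribution is at most $\Psi(\mathbb E_pW^2)\lesssim\Psi(\omega)$.

(ii) On $\{\ell>\Lambda/2,\ Z\le\log n\}$ we have $Z+\ell\le3\ell/\gamma$. By (9), the contribution is at most $\eta_q^2/2+2\sqrt{3/\gamma}\,\eta_q\tau$.

(iii) The event $\{Z>\log n\}$ has probability at most $3/n$. By Cauchy-Schwarz, its contribution is $\lesssim\sqrt{\omega/n}$.

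Together with (8), these estimates give

$$
|I^\circ-\mathrm{KL}|\lesssim R_2(\kappa)+\eta_q\tau+1/n. \tag{14}
$$

### B.4 Sampling error and proof of Theorem 2

The first average in (3) has standard deviation at most $\sqrt{\mathrm{Var}_p(\ell)/n}+\sqrt{\mathbb E_ph^2/n}$. By Lemma 5 and (8), the second summand is $\lesssim R_2(\kappa)+1/n$.

For $u\ge0$, $m>0$ and $0\le b\le2$,

$$
|\min\{u,b\}-\min\{m,b\}|\le2\sqrt2\,|\sqrt u-\sqrt m|\le2\sqrt2\,|u-m|/\sqrt m .
$$

Applying this with $b=2w_j$,

$$
\mathbb E\big|\min\{\hat m_j,2\hat w_j\}-\min\{m_j,2w_j\}\big|\le2\,\mathbb E|\hat w_j-w_j|+2\sqrt{2\,\mathrm{Var}(\hat m_j)/m_j}.
$$

The first term is at most $n^{-1/2}$. For $j\le\Lambda$ the summands of $\hat m_j$ lie in $[0,e^j]$, so $\mathrm{Var}(\hat m_j)\le e^jm_j/n$. Also $\mathrm{Var}(\hat m_\infty)\le m_\infty/n$. The sum over $j$ is therefore $\lesssim\sqrt{e^\Lambda/n}\lesssim n^{-(1-\gamma)/2}$. With (14), this proves the main inequality.

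It remains to bound $\tau$. The function $\ell-1+e^{-\ell}$ is nonnegative, has $p$-mean at most $\mathrm{KL}$, and is at least $\ell/2$ when $\ell\ge2$. Hence $\mathbb E_p[\ell\,\mathbf 1\{\ell>\Lambda/2\}]\le2\,\mathrm{KL}$, and

$$
\tau\le\min\Big\{\sqrt{2\kappa},\;\frac{2\,\mathrm{KL}}{\sqrt{\Lambda/2}}\Big\}.
$$

If $\kappa\ge\log n$, use the first bound. If $\kappa<\log n\le D$, then $\kappa=\mathrm{KL}$, and we use the second. In both cases $\tau\le4\kappa/\sqrt{\gamma(\kappa+\log n)}$. Finally, $p\le n^{\gamma/2}q$ implies $\ell\le\Lambda/2$, so $\tau=0$. ∎

## Appendix C. Proof of the lower bound

### C.1 Reduction to testing

We use Le Cam's method. Take a fixed instance and a random instance, both in the class and with the same learned scores. Suppose that their divergences differ by a constant $\Delta$. Suppose also that the laws of the samples, averaged over the random instance, are within total variation $1/2$. Integrating the triangle inequality over the overlap of the two laws shows that the two risks sum to at least $\Delta/2$. Thus $\mathfrak M\ge\Delta/4$.

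In every construction, the learned scores are the exact scores of the fixed instance. They are extended in a fixed way to contexts of probability zero.

Let $F$ be a positive density relative to the uniform law on $\{\pm1\}^d$. Call it *$\delta$-smooth* if flipping one coordinate changes $\log F$ by at most $\delta$. Averaging over coordinates preserves this property. Its marginal densities $F_\Gamma$ therefore satisfy

$$
e^{-\delta}\le\frac2{1+e^{\delta}}\le\frac{F_{\Gamma\cup\{i\}}}{F_\Gamma}\le\frac2{1+e^{-\delta}}\le e^\delta. \tag{15}
$$

By (2), the scores of the uniform law approximate those of $F$ in the sense of Assumption R.

In each instance below, $p$ is at most $2^D$ times a reference law, and $q$ is at least $e^{-D}$ times the same law. Hence $\ell\le(1+\log2)D$. Since $\mathbb E_p\ell_-^2\le\mathbb E_pe^{-\ell}\le1$, we get $\mathrm{Var}_p(\ell)\le4D^2\le V$.

Write $\Sigma(y)$ for the sum of the coordinates of a sign vector $y$.

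### C.2 The term $R_1$

We alter $q$ on a set that its samples are unlikely to visit. Only two symbols are used. Put

$$
L=\max\{\kappa/4,\,18\log(4n)\},\qquad\beta=\sqrt{L/D}\le\tfrac12,\qquad w=\frac\kappa{4L}\le1 .
$$

Let $p=(1-w)\pi_0+w\pi_\beta$. By convexity and (5), $\mathrm{KL}[p\|\pi_0]\le\kappa/4$. The fixed instance is $(p,\pi_0)$.

Let $b=\sqrt{2D\log(4n)}$ and $\psi=(\Sigma-b)_+$. For $0\le\theta\le\delta_q/2$, let $q_\theta\propto\pi_0e^{-\theta\psi}$. Its density is $\delta_q$-smooth.

We have $q_\theta\ge\pi_0$ outside $\{\Sigma>b\}$, and $\pi_0(\Sigma>b)\le1/(4n)$ by Hoeffding's inequality. The laws of $n$ samples from $q_\theta$ and from $\pi_0$ are therefore within total variation $1/4$.

Let $\Delta(\theta)=\mathrm{KL}[p\|q_\theta]-\mathrm{KL}[p\|\pi_0]$. Jensen's inequality gives

$$
\Delta(\theta)=\theta\,\mathbb E_p\psi+\log\mathbb E_{\pi_0}e^{-\theta\psi}
\ge\theta w\big(\mathbb E_{\pi_\beta}\psi-\mathbb E_{\pi_0}\psi\big)
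\ge\theta w\big(\beta D-b-\sqrt D\big).
$$

Since $\beta D\ge3b$ and $b\ge2\sqrt D$, the last bracket is at least $\beta D/2$. Thus

$$
\Delta(\delta_q/2)\ge\frac{\eta_q\kappa}{16\sqrt L},\qquad\text{where }L\le54(\kappa+\log n).
$$

By continuity, some $\theta$ has $\Delta(\theta)=\min\{K/2,\Delta(\delta_q/2)\}$. Both instances then have divergence at most $K$, and part (a) follows.

For $N=2$, all single-token conditional probabilities in this construction lie in $[1/4,3/4]$. Assuming bounded conditionals would therefore not remove $R_1$.

### C.3 A hidden label

For $R_2$ we use a collision argument of the kind common in uniformity testing (Paninski, 2008). A perturbation is attached to each value of a label that rarely repeats in the sample. The encoding must keep the scores accurate under every mask, including masks that hide part of the label.

Let $N\ge4$ and $B=\lfloor N/2\rfloor$. Let $k_0$ be the least integer with $B^{k_0}\ge n^2$. Since $B^3\ge N$, we have $k_0\le6k$. Also $k_0\le D$, so $d=\lfloor D/k_0\rfloor\ge D/(12k)$.

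Draw a uniform label $z\in[B]^{k_0}$ and independent uniform signs $u_{l,j}$ for $l\in[d]$ and $j\in[k_0]$. Token $j$ of block $l$ is the pair $(z_j,u_{l,j})$. Any remaining tokens are constant. Call this law $\nu$, and put $y_l=\prod_ju_{l,j}$. For a family $F=(F^z)_z$ of densities on $\{\pm1\}^d$, define

$$
\nu_F(x)=\nu(x)F^z(y).
$$

**Lemma 7.** *(i) If every $F^z$ is $\delta$-smooth, the scores of $\nu$ are within a factor $e^{\pm\delta}$ of those of $\nu_F$, for every mask.*

*(ii) If the $F^z$ are independent with $\mathbb EF^z(y)=1$ for all $y$, then $\mathbb E\nu_F^{\otimes n}$ is within total variation $1/2$ of $\nu^{\otimes n}$.*

*Proof.* (i) The two laws have the same support. Let $\Gamma$ be the set of fully visible blocks of a partial sequence $x_S$ of positive probability. Under $\nu$, given $z$ and $x_S$, the signs $y_l$ with $l\notin\Gamma$ are independent and uniform. Hence

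$$
\nu_F(x_S)/\nu(x_S)=F^z_\Gamma(y_\Gamma).
$$

Indeed, if $\Gamma$ is nonempty then $x_S$ determines $z$. If $\Gamma$ is empty, the right side equals $1$ for every $z$. Revealing one token adds at most one block to $\Gamma$, so (15) and (2) give the claim.

(ii) Under both laws the labels are independent and uniform. Given distinct labels, the two conditional laws of the sample coincide. A label repeats with probability at most $\binom n2/n^2<1/2$. ∎

### C.4 The term $R_2$

**The terms $\eta_p^2$ and $\eta_q^2$.** Let $F^z(y)=\prod_l(1+\beta v_{z,l}y_l)$, with independent uniform signs $v_{z,l}$. For $\delta\le1$ and $0\le\beta\le\delta/3$, these densities are $\delta$-smooth and satisfy the hypothesis of Lemma 7(ii).

Neither $\mathrm{KL}[\nu_F\|\nu]$ nor $\mathrm{KL}[\nu\|\nu_F]$ depends on the signs. Both are continuous in $\beta$, vanish at $0$, and are at least $d\beta^2/2$.

Test $(\nu,\nu)$ against $(\nu_F,\nu)$ with $\beta=\delta_p/3$, and against $(\nu,\nu_F)$ with $\beta=\delta_q/3$. If the divergence exceeds $K$, decrease $\beta$ until it equals $K$. This gives

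$$
\mathfrak M\ge\tfrac14\min\Big\{K,\;\frac{d\max\{\delta_p,\delta_q\}^2}{18}\Big\}\gtrsim\min\Big\{K,\;\frac{\eta_p^2+\eta_q^2}k\Big\}. \tag{16}
$$

**The term $\Psi(\eta_q^2\kappa)$.** Suppose first that $\kappa\le d$, and put $\beta=\sqrt{\kappa/(2d)}$. Let $p=\nu_G$, where every $G^z$ is the density of $(\pi_\beta+\pi_{-\beta})/2$ in dimension $d$. By convexity and (5), $\mathrm{KL}[p\|\nu]\le\kappa/2$. The fixed instance is $(p,\nu)$.

For the random instance $(p,\nu_F)$, take independent uniform signs $v_z$ and

$$
F^z(y)=1+v_z\tanh(\theta\Sigma(y))=\frac{e^{v_z\theta\Sigma(y)}}{\cosh(\theta\Sigma(y))},\qquad0\le\theta\le\delta_q/4 .
$$

Each $F^z$ is a density because $\tanh$ is odd, and its average over $v_z$ is $1$. It is $\delta_q$-smooth because $\log(1+\tanh u)$ is 2-Lipschitz and a flip changes $\Sigma$ by $2$. So Lemma 7 applies.

Since $\mathbb E_p[\Sigma\mid z]=0$, every choice of signs gives

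$$
\mathrm{KL}[p\|\nu_F]-\mathrm{KL}[p\|\nu]=\mathbb E_{\pi_\beta}\log\cosh(\theta\Sigma)\ge\log\cosh(\theta\beta d)\ge\tfrac13\Psi(\theta^2\beta^2d^2).
$$

At $\theta=\delta_q/4$, the right side is $\frac13\Psi(\delta_q^2d\kappa/32)\gtrsim\Psi(\eta_q^2\kappa)/k$. If the gap exceeds $K/2$, decrease $\theta$ until it equals $K/2$. We obtain

$$
\mathfrak M\gtrsim\min\{K,\;\Psi(\eta_q^2\kappa)/k\}. \tag{17}
$$

If instead $\kappa>d$, then $D\le12k\kappa$. Using $\kappa+\log n\le2D$,

$$
\Psi(\eta_q^2\kappa)/k\le\delta_q\sqrt{D\kappa}/k\le\sqrt{12}\,\delta_q\kappa\le\sqrt{24}\,R_1(\kappa),
$$

so (17) follows from part (a).

Adding part (a), (16) and (17), and using the subadditivity of $u\mapsto\min\{K,u\}$, proves part (b). ∎
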